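# Continuous-Time Limits of Weighted Monte Carlo Meshes

Claude

*Autonomous unpublished manuscript*

Weighted Monte Carlo can supply the transition probabilities of a stochastic mesh for pricing American options. Each node weights the nodes of the next date so as to match the conditional mean and covariance of a diffusion, and a convex objective selects among the feasible weights. We ask which objectives give the correct price as the number of dates $m$ grows. We treat nonnegative weights, the Cressie–Read objectives $h''(w)=w^{\gamma-2}$, and uniformly elliptic diffusions in $\mathbb R^d$ with bounded Lipschitz coefficients. We use $n\gg m^{d/2}\log m$ nodes per date, with regularity conditions on the node densities and a boundary rule for infeasible nodes. In this setting, all bounded, uniformly continuous payoffs are priced consistently if and only if $\gamma\ge d/(d+2)$. Thus entropy works in every dimension, the Hellinger objective only in dimensions one and two, and empirical likelihood in none. Below the threshold, all diffusive variance turns into jumps with an explicit intensity, provided a matrix equation is solvable, as it is whenever $2/(1-\gamma)\ge d-1$. For scalar Brownian motion, the empirical likelihood mesh converges to a martingale governed by Loewner's equation. On a mesh of Brownian paths, this limit has kurtosis 2 and overprices an at-the-money call by more than 6%.

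*Subject classifications:* simulation: statistical analysis; finance: asset pricing; probability: Markov processes.

## 1. Introduction

A diffusion is determined by its local mean and covariance, so a natural way to approximate it is to build a Markov chain with the same local moments. Weighted Monte Carlo (WMC) builds such a chain from simulated states without using a transition density. In the method of Broadie et al. (2000), each simulated state assigns weights to the states simulated at the next date. The weights are made as uniform as possible, as measured by a convex objective, subject to constraints on conditional moments. Dynamic programming on the resulting mesh gives a price for an American option.

Glasserman and Yu (2005) analyze a single weighting problem of this kind as the number of replications grows. The mesh is one of the motivating examples for their *biased* case, in which the limit depends on the objective. They identify this dependence, and they note that their analysis does not rank the objectives.

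A mesh has a second parameter, the time step, and it offers a way to rank them. As the step shrinks there is a correct answer, namely the price under the diffusion. One might expect every objective to reach it, because the first two moments are right at each step and a central limit effect should erase the rest. We show that this is false, and we determine exactly where it fails in the Cressie–Read family.

We work with nonnegative weights, a uniformly elliptic diffusion with bounded Lipschitz coefficients, and the conditions on the mesh stated in §2.1. The numbers of nodes and dates grow together. We obtain three results.

First, the objective with exponent $\gamma$ prices all American options with bounded, uniformly continuous payoffs consistently if and only if $\gamma\ge d/(d+2)$. This holds for every diffusion and every choice of node densities that we allow. Entropy has the smallest exponent that works in all dimensions.

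Second, below the threshold we describe what the mesh computes instead. Provided a matrix equation is solvable, which we prove when $2/(1-\gamma)\ge d-1$, every limit has the correct drift and instantaneous covariance but no Brownian component.

Third, we solve the case of scalar Brownian motion and the empirical likelihood objective. The heat equation is replaced by the Loewner equation driven by the node densities. We bound the resulting pricing error from below for the usual mesh. We also exhibit node densities for which the limit has the correct marginal distributions, although some American price is wrong.

Section 2 defines the mesh and reviews related work. Section 3 states the threshold theorem, and §4 describes the limits below the threshold. Section 5 concludes. Appendix A derives the theorems from two propositions about a single step, and Appendix B proves those propositions.

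## 2. Weighted Mesh Estimators

### 2.1. Formulation

Let $S$ be the solution in $\mathbb R^d$ of
$$dS_t=b(S_t)\,dt+\sigma(S_t)\,dW_t,\qquad S_0=0,\qquad 0\le t\le T.$$
Throughout, $b$ and $\sigma$ are bounded and Lipschitz, and $a=\sigma\sigma^\top$ is uniformly positive definite. One may think of $S$ as a vector of log returns.

Set $\Delta=T/m$ and $t_k=k\Delta$. For each $k=1,\dots,m$, the *nodes* $V_{k1},\dots,V_{kn}$ are i.i.d. with density $p_{t_k}$. Dependence across dates, and across values of $m$, is arbitrary. All limits are taken as $m\to\infty$, with $n=n_m$.

**Condition (D).** The function $p_t(v)$ is continuous and positive on $(0,T]\times\mathbb R^d$, and it is bounded away from zero on $\{|v|^2\le t\}$. For every $j\ge1$, $\sup_t\int|v|^jp_t(v)\,dv<\infty$.

**Condition (N).** $n/(m^{d/2}\log m)\to\infty$.

The usual mesh consists of $n$ independent paths of $S$. It satisfies (D) by the Gaussian bounds of Aronson (1968).

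Let $b_m$ and $a_m$ converge uniformly to $b$ and $a$, with $a_m$ symmetric. This covers both the Euler moments and the exact conditional moments of $S$. Given a state $u\in\mathbb R^d$ at date $t_{k-1}$, put $z_i=V_{ki}-u-b_m(u)\Delta$ and consider the problem
$$\min_{\omega_1,\dots,\omega_n\ge0}\ \sum_{i=1}^n h(\omega_i)\tag{1}$$
subject to
$$\frac1n\sum_{i=1}^n\omega_i=1,\qquad \frac1n\sum_{i=1}^n\omega_iz_i=0,\qquad \frac1n\sum_{i=1}^n\omega_iz_iz_i^\top=a_m(u)\Delta.\tag{2}$$
We take $h$ from the Cressie–Read family: $h''(w)=w^{\gamma-2}$ on $(0,\infty)$ for some $\gamma\in\mathbb R$, and $h(0)=h(0+)$, which may be infinite. Four members are of particular interest.

| Objective | $h(w)$ | $\gamma$ |
|---|---|---|
| Quadratic (with nonnegative weights) | $w^2/2$ | $2$ |
| Entropy | $w\log w$ | $1$ |
| Hellinger | $-4\sqrt w$ | $1/2$ |
| Empirical likelihood | $-\log w$ | $0$ |

Call $u$ *feasible* if some strictly positive weights satisfy (2). The optimum then exists and is unique. It is strictly positive when $\gamma\le1$, because $h'(0+)=-\infty$. The first-order conditions give $\omega_i=F(Q(z_i))$ for a polynomial $Q$ of degree at most two, where
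$$F(s)=\begin{cases}s^{-q}\quad(s>0),\qquad q=1/(1-\gamma),&\gamma<1,\\ e^{-s},&\gamma=1,\\ \max(-s,0)^{1/(\gamma-1)},&\gamma>1.\end{cases}\tag{3}$$
For $\gamma<1$, the polynomial is positive at the nodes but need not be positive between them.

States at the edge of the mesh can be infeasible, so a boundary rule is needed. At an infeasible state we allow any nonnegative weights with average one that satisfy
$$\frac1n\sum_{i=1}^n\omega_i|V_{ki}|^2\le|u|^2+\Delta.\tag{4}$$
Almost surely, such weights exist at all states and dates once $m$ is large (Lemma 3). Our results hold for every such rule.

Given the nodes, the numbers $\omega_i/n$ are the transition probabilities of a Markov chain $Z^m$ started at the origin. We hold it constant between dates. The symbol $\Rightarrow$ denotes weak convergence; for $Z^m$ it refers to the conditional law given the nodes, in the Skorokhod topology.

An *option* consists of an expiration $\theta\in(0,T]$ and a bounded, uniformly continuous discounted payoff $g$ on $[0,\theta]\times\mathbb R^d$. A basket put written in log returns is an example. The true price is $\Pi=\sup_{\tau\le\theta}\mathsf E[g(\tau,S_\tau)]$, the supremum being over stopping times. The mesh price is $\hat\Pi_m=C_0(0)$, where
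$$C_{k-1}(u)=\max\Big\{g(t_{k-1},u),\ \frac1n\sum_{i=1}^n\omega_iC_k(V_{ki})\Big\},$$
and $C_k=g(t_k,\cdot)$ at the last date not exceeding $\theta$. Thus $\hat\Pi_m$ is the value of the optimal stopping problem for $Z^m$.

### 2.2. Related Methods

*Mesh estimators.* Broadie and Glasserman (2004) and Avramidis and Matzinger (2004) prove convergence of the stochastic mesh for a fixed set of dates. Belomestny et al. (2020) also treat continuous exercise. The weights in these papers are built from transition densities. Farmer and Toda (2017) use entropy to impose exact conditional moments on a discretization that already approximates the transition law. In (1)–(2), by contrast, the equal weights carry no information about $u$. We know of no earlier continuous-time analysis of this mesh. Theorem 2 of Glasserman and Yu (2005) concerns fixed constraints and assumes that the Lagrange multipliers converge. Here the constraints degenerate, and we assume nothing about the multipliers.

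*Markov chain approximations.* Convergence theorems such as those of Kushner and Dupuis (2001) require small increments as well as correct moments. Berridge and Schumacher (2004) arrange this by allowing transitions only to nearby points. Benamou et al. (2024), in an entropic transport problem, impose a bound on a higher conditional moment. Our question is whether the objective produces small increments unaided.

*Entropy maximization.* Among densities on $\mathbb R^d$ with a given covariance, the Rényi entropy of order $\gamma>d/(d+2)$ is maximized by a density of the form $F(Q)$; see Johnson and Vignat (2007) and Lutwak et al. (2007). This known fact explains the location of our threshold, and we use these densities for comparison. At and below the threshold they have no finite covariance, and a different argument is needed. The weights then concentrate. Ghosh and Chaudhuri (2019) study a different kind of concentration, for empirical likelihood under a fixed false constraint.

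## 3. Consistency and the Choice of Objective

### 3.1. A Single Step

An *approach* to $(t,x)\in(0,T]\times\mathbb R^d$ is a sequence $(k_m,u_m)$, indexed by an infinite set of integers $m$, with $t_{k_m}\to t$ and $u_m\to x$. It may depend on the nodes. Using the weights assigned by the state $u_m$ at date $t_{k_m-1}$, define
$$\nu_m=\frac1{n\Delta}\sum_{i=1}^n\omega_i\delta_{z_i}.$$
This measure gives the rate per unit time of moves of each size.

**Proposition 1.** *Suppose that* (D) *and* (N) *hold. Almost surely, along every approach, $u_m$ is feasible for all large $m$ and the following statements hold.*

(i) *If $\gamma\ge d/(d+2)$, then $\int_{|z|>\epsilon}|z|^2\,d\nu_m\to0$ for every $\epsilon>0$.*

(ii) *If $\gamma<d/(d+2)$, then $\liminf\nu_m(|z|>2)>0$.*

The power of $m$ in (N) cannot be reduced in this result. Feasibility requires a node within distance $O(\sqrt\Delta)$ of $u$. For a fixed state at a positive time, this has probability $O(nm^{-d/2})$.

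To see why the threshold arises, magnify a neighborhood of $u$ by the factor $1/\sqrt\Delta$. The nodes then resemble Lebesgue measure, and for $\gamma<1$ the weights should resemble $(1+|y|^2)^{-q}$. This profile can carry the required covariance only if $q>1+d/2$, that is, if $\gamma>d/(d+2)$. For smaller $\gamma$, almost all the weight moves to within $o(\sqrt\Delta)$ of $u$ in at least one direction, and rare long moves contribute to the covariance. At the threshold itself, our proof bounds the contribution of long moves by $O(1/\log m)$.

### 3.2. Paths and Prices

**Theorem 1.** *Consider the mesh of §2.1 under Conditions* (D) *and* (N).

(a) *If $\gamma\ge d/(d+2)$, then, almost surely, $Z^m\Rightarrow S$ and $\hat\Pi_m\to\Pi$ for every option.*

(b) *If $\gamma<d/(d+2)$, then, almost surely, no subsequence of $Z^m$ converges in law to $S$. Moreover, there is a nonrandom option for which $\hat\Pi_m$ does not converge to $\Pi$ in probability.*

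Condition (N) puts no upper bound on $n$. The error in (b) therefore cannot be removed by adding nodes, nor by choosing other node densities satisfying (D).

## 4. Limits Below the Threshold

Suppose now that $\gamma<d/(d+2)$, so that $0<q<1+d/2$. For $t>0$ and $x\in\mathbb R^d$, consider the equation
$$\int\frac{zz^\top}{(z^\top Az)^q}\,p_t(x+z)\,dz=a(x)\tag{5}$$
for a symmetric positive definite matrix $A$. When it has a solution, set
$$\nu_{t,x}(dz)=\frac{p_t(x+z)}{(z^\top Az)^q}\,dz.\tag{6}$$

**Proposition 2.** *Suppose that* (D) *and* (N) *hold and $\gamma<d/(d+2)$. Equation* (5) *has at most one positive definite solution, and it has one if $2q\ge d-1$. Almost surely, along every approach to a point at which* (5) *is solvable, $zz^\top\nu_m(dz)$ converges weakly to $zz^\top\nu_{t,x}(dz)$.*

Let $C_b^3$ denote the bounded functions with three bounded continuous derivatives. For $f\in C_b^3$, define
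$$\mathcal L_tf(x)=b(x)^\top\nabla f(x)+\int\big[f(x+z)-f(x)-z^\top\nabla f(x)\big]\,\nu_{t,x}(dz).\tag{7}$$

**Theorem 2.** *Suppose that* (D) *and* (N) *hold and $\gamma<d/(d+2)$. Suppose that* (5) *is solvable at every $(t,x)$, as it is when $2q\ge d-1$. Then, almost surely, the sequence $Z^m$ is tight, and for every subsequential limit $Z$ and every $f\in C_b^3$,*
$$f(Z_t)-\int_0^t\mathcal L_sf(Z_s)\,ds\tag{8}$$
*is a martingale.*

By Theorem II.2.42 of Jacod and Shiryaev (2003), it follows that $Z_t-\int_0^tb(Z_s)\,ds$ is a purely discontinuous martingale with jump intensity (6). By (5), its instantaneous covariance is $a(Z_t)$. The node densities, which were meant only as a numerical device, have become part of the dynamics.

We can now compare the four objectives.

*Quadratic and entropy objectives.* With nonnegative weights, both are consistent in every dimension.

*Hellinger objective.* This is consistent exactly when $d\le2$, the case $d=2$ being critical. For $d=3,4,5$, Theorem 2 applies with $q=2$.

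*Empirical likelihood objective.* This is never consistent, and Theorem 2 applies for $d\le3$. For $d=1$, equation (5) gives $A=1/a(x)$, so the limit jumps from $x$ into $dv$ at rate
$$a(x)\,\frac{p_t(v)}{(v-x)^2}\,dv.\tag{9}$$

### 4.1. A Solvable Example

Let $S$ be standard scalar Brownian motion. For $\operatorname{Im}\zeta>0$, write $G_t(\zeta)=\int(\zeta-v)^{-1}p_t(v)\,dv$. Given $t$ and $\zeta$, solve the chordal Loewner equation
$$\frac{d\zeta_s}{ds}=G_s(\zeta_s),\qquad 0<s\le t,\qquad \zeta_t=\zeta.\tag{10}$$
The imaginary part of $\zeta_s$ increases as $s$ decreases, and $G_s$ is uniformly bounded and Lipschitz away from the real axis. Hence there is a unique solution, and it extends continuously to $s=0$.

We also use the probability density
$$\rho(v)=\frac{e^{-v^2/2}}{2\sqrt{2\pi}}\ \Big|\int_0^\infty re^{-ivr-r^2/2}\,dr\Big|^{-2},\tag{11}$$
which is an associated Hermite weight of Askey and Wimp (1984).

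**Theorem 3.** *Let $d=1$, $b=0$, $a=1$, and $\gamma=0$, and suppose that* (D) *and* (N) *hold. Almost surely, $Z^m\Rightarrow Z$, where $Z$ is the Markov martingale determined by $Z_0=0$ and*
$$\mathsf E\Big[\frac1{\zeta-Z_t}\ \Big|\ Z_r,\ r\le s\Big]=\frac1{\zeta_s-Z_s},\qquad s\le t.\tag{12}$$

(a) *If $p_t$ is the $N(0,t)$ density, then $\mathsf E[Z_t^2]=t$ and $\mathsf E[Z_t^4]=2t^2$. The mesh price $\mathsf E[(Z^m_T)^+]$ of the European at-the-money call converges to*
$$\mathsf E[Z_T^+]>\frac{4\sqrt T}{3\pi}>1.06\,\mathsf E[S_T^+].$$

(b) *The densities $p_t(v)=t^{-1/2}\rho(v/\sqrt t)$ satisfy* (D), *and they give $Z_t\sim N(0,t)$ for every $t$.*

In case (b), every bounded continuous payoff of the state at a fixed date is priced consistently. Theorem 1 nevertheless provides an American option that is not. A mesh can therefore pass all these European benchmarks in the limit and still fail at its intended task.

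Processes satisfying (12) are known. Franz et al. (2020), extending work of Biane (1998) and others, associate them with Loewner chains, study their generators, and characterize their marginals, which include the normal law. Non-Brownian martingales with Brownian marginals are also known (Madan and Yor 2002). The contribution of Theorem 3 is that empirical likelihood weighting produces these processes, with the node densities as driving measures, and the consequences for prices.

## 5. Concluding Remarks

For the nonnegative two-moment mesh of §2.1, refining the time step separates the Cressie–Read objectives at $\gamma=d/(d+2)$. This gives a reason to prefer entropy to empirical likelihood that is invisible in the unbiased case, where Glasserman and Yu (2005) show that the two estimators differ by $O_p(1/n)$.

The failure comes from rare long moves. It could be prevented, where the constraints remain feasible, by restricting transitions to shrinking neighborhoods or by constraining the fourth moment of a step to be $o(\Delta)$.

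Theorem 1 covers every $\gamma$ and $d$, but our description of the inconsistent limits is less complete. We have not identified them when (5) has no positive definite solution, and we prove uniqueness of the limit only in the setting of Theorem 3. Objectives outside the Cressie–Read family also remain open.

## Appendix A. Convergence Proofs

Fix a realization of the nodes for which the conclusions of Propositions 1 and 2 hold and (4) can be met for large $m$. Probabilities refer to the chain unless stated otherwise. The letters $c$ and $C$ denote positive constants that do not depend on $m$, and estimates are asserted for large $m$.

In the next two lemmas, the chain starts either from the origin at time zero, or from states $u_m\to x$ at dates converging to a positive time. Paths are held constant before the start and after $T$.

**Lemma 1.** *The second moments of $Z^m_t$ are bounded uniformly in $m$ and $t$. For each $\delta>0$, the probability of visiting an infeasible state after time $\delta$ tends to zero. There are adapted processes $\tilde Z^m$ such that $\sup_t|Z^m_t-\tilde Z^m_t|\to0$ in probability and*
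$$\mathsf E|\tilde Z^m_{\tau'}-\tilde Z^m_\tau|^2\le C(\eta+\Delta)\tag{13}$$
*for all stopping times $\tau\le\tau'\le\tau+\eta$. Consequently $Z^m$ is tight, and every limit is continuous in probability.*

**Proof.** By (2) and (4), a step from any state $u$ leads to a state with second moment at most $(1+\Delta)|u|^2+C\Delta$. Hence $(1+\Delta)^{-k}|Z^m_{t_k}|^2+C(s-t_k)$ is a nonnegative supermartingale for $t_k\le s$. This bounds the second moments and gives
$$\mathsf P\big(\sup_t|Z^m_t|>L\big)\le C/L^2.\tag{14}$$
For the chain started at time zero, it also gives $\mathsf P(\sup_{t\le s}|Z^m_t|>L)\le Cs/L^2$.

For large $m$, every state with $|u|\le L$ is feasible at every date after $\delta$. Otherwise, compactness would give an approach contradicting Proposition 1. Together with (14), this proves the second assertion.

Let $\tilde Z^m$ start where $Z^m$ starts and accumulate only the increments made from feasible states. Its steps have conditional mean and conditional second moment $O(\Delta)$, which gives (13). With probability tending to one, $Z^m-\tilde Z^m$ is constant after time $2\delta$. If the starting time is positive, this difference is therefore identically zero with probability tending to one. If the starting time is zero, the bound above and Doob's inequality give
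$$\limsup_m\mathsf P\big(\sup_t|Z^m_t-\tilde Z^m_t|>\epsilon\big)\le C\delta/\epsilon^2,$$
and $\delta$ is arbitrary. Tightness follows from Aldous's criterion (Jacod and Shiryaev 2003, Theorem VI.4.5). Continuity in probability follows from (13) and Fatou's lemma. □

In particular, all finite-dimensional distributions converge along any weakly convergent subsequence.

**Lemma 2.** *If $\gamma\ge d/(d+2)$, let $\mathcal L_tf=b^\top\nabla f+\frac12\operatorname{tr}(a\nabla^2f)$. Under the hypotheses of Theorem 2, let $\mathcal L_t$ be given by* (7). *In either case, every limit of $Z^m$ solves the martingale problem for $\mathcal L_t$ on $C_b^3$ from its starting time onward.*

**Proof.** Let $\Delta\,\mathcal L^m_kf(u)$ be the expected change in $f$ during the step from $u$ at date $t_{k-1}$. Write $u'=u+b_m(u)\Delta$ and $\Phi(x,z)=\int_0^1(1-r)\nabla^2f(x+rz)\,dr$. At a feasible state, (2) and Taylor's formula give
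$$\mathcal L^m_kf(u)=\frac{f(u')-f(u)}\Delta+\int z^\top\Phi(u',z)z\ \nu_m(dz).$$
The function $\Phi$ is bounded and Lipschitz. Thus $\mathcal L^m_kf$ is uniformly bounded on feasible states. By Proposition 1(i) or Proposition 2, it converges to $\mathcal L_tf(x)$ along every approach to $(t,x)$. Convergence along every approach implies that the limit is continuous and that convergence is uniform on compact subsets of $(0,T]\times\mathbb R^d$.

Now sum the differences
$$f(Z^m_{t_k})-f(Z^m_{t_{k-1}})-\Delta\,\mathcal L^m_kf(Z^m_{t_{k-1}})$$
over the steps made from feasible states. Each has conditional mean zero and conditional variance $O(\Delta)$, so the sums form martingales bounded in $L^2$. After any positive time, no steps are omitted with probability tending to one. By (14) and uniform integrability, the martingale property passes to the limit on each closed interval after the starting time. Right continuity and the boundedness of $\mathcal L_tf$ extend it to the starting time. □

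**Proof of Theorem 2.** This follows from Lemmas 1 and 2. □

**Proof of Theorem 1(a).** The martingale problem for $S$ is well posed because its coefficients are Lipschitz. By Lemmas 1 and 2, the chain converges to the diffusion for each starting condition considered above.

Fix an option and an integer $N$. Restrict exercise to the times $j\theta/N$, $j=1,\dots,N$, rounded down to mesh dates in the case of the chain. Any stopping time can be moved to the next permitted time with a delay of at most $\theta/N+\Delta$. By Lemma 1 and the boundedness and uniform continuity of $g$, the restriction changes $\hat\Pi_m$ by at most $\epsilon_N+o(1)$, where $\epsilon_N\to0$ as $N\to\infty$. The same holds for $\Pi$.

It remains to compare the restricted problems for fixed $N$. Let $C^m_j$ and $C^*_j$ be their value functions at the $j$th exercise time. We claim that $C^m_j(u_m)\to C^*_j(x)$ whenever $u_m\to x$. This holds for $j=N$ by continuity of $g$. Suppose that it holds for $j+1$. The chain started from $u_m$ at the $j$th exercise time converges in law to the diffusion started from $x$. By Skorokhod representation and bounded convergence, the continuation values converge, which proves the claim for $j$. One more application, from the origin at time zero, gives convergence of the restricted prices. Finally, let $N\to\infty$. □

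**Proof of Theorem 1(b).** Use (14) to choose $L$ with $\mathsf P(\sup_t|Z^m_t|\le L)\ge3/4$. By Proposition 1(ii) and compactness, every step that starts in $\{|u|\le L\}$ and ends at a date in $[T/2,T]$ has length greater than one with probability at least $c\Delta$. Let $J_m$ be the event that some step has length greater than one. Splitting according to the first such step gives
$$\mathsf P(J_m)\ge\frac{cT}2\,\mathsf P\big(J_m^c,\ \sup_t|Z^m_t|\le L\big)\ge\frac{cT}2\Big(\frac34-\mathsf P(J_m)\Big).$$
Thus $\liminf\mathsf P(J_m)>0$, and no subsequence converges to a continuous process.

For the second assertion, let $f(x)$ be $\cos(\xi^\top x)$ or $\sin(\xi^\top x)$, with $\xi$ and $\theta$ rational, and put $g(t,x)=\mathsf E[f(S_\theta)\mid S_t=x]$. The payoffs $\pm g$ are bounded and uniformly continuous. They form a countable family of options, with true prices $\pm g(0,0)$. Adding a constant would make them nonnegative without affecting the argument.

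Suppose that all their mesh prices converge in probability to the true prices. Then they converge almost surely along a common subsequence. Fix a realization for which this happens. Convergence for both signs means that
$$\sup_\tau\big|\mathsf E[g(\tau,Z^m_\tau)]-g(0,0)\big|\to0.$$
Let $s<\theta$, and let $s_m$ and $\theta_m$ be these times rounded down to mesh dates. Compare the constant stopping time $\theta_m$ with the one that equals $s_m$ on an event $B$ known at time $s_m$ and equals $\theta_m$ otherwise. This gives
$$\sup_B\big|\mathsf E\big[(f(Z^m_\theta)-g(s,Z^m_s))\mathbf 1_B\big]\big|\to0.$$
Any further subsequential limit $Z$, which exists by Lemma 1, therefore satisfies $\mathsf E[f(Z_\theta)\mid Z_r,\ r\le s]=g(s,Z_s)$. These identities determine its conditional characteristic functions, so $Z$ has the law of $S$. This contradicts the first assertion. □

**Proof of Theorem 3.** Let $Z$ be a subsequential limit. For $f(x)=1/(\zeta-x)$,
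$$\frac{f(v)-f(x)-f'(x)(v-x)}{(v-x)^2}=\frac1{(\zeta-x)^2(\zeta-v)}.$$
By (9), $\mathcal L_sf(x)=G_s(\zeta)/(\zeta-x)^2$. It follows from (10) that $\partial_s+\mathcal L_s$ annihilates $1/(\zeta_s-x)$. By Theorem 2 and Itô's formula, $1/(\zeta_s-Z_s)$ is a bounded martingale. This is (12). Cauchy transforms determine distributions, so (12) determines the law of $Z$, and the whole sequence converges.

(a) We have
$$\mathcal L_sf(x)=\int\!\!\int_0^1(1-r)f''(x+r(v-x))\,dr\ p_s(v)\,dv.$$
This equals $1$ for $f=x^2$ and $3x^2+s$ for $f=x^4$. Apply (8) to $x^2\chi(x/L)$ and $x^4\chi(x/L)$, where $\chi$ is a smooth cutoff that equals one near zero and decreases with $|x|$. The second derivatives are bounded by $C(1+x^2)$ uniformly in $L$, and $Z$ has bounded second moments. Letting $L\to\infty$, monotone and dominated convergence give $\mathsf E[Z_t^2]=t$ and $\mathsf E[Z_t^4]=\int_0^t4s\,ds=2t^2$.

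Now take $t=T$ and $\zeta=iy$ with $y>0$. By symmetry, $\zeta_s=iy_s$, where $dy_s/ds=-H_s(y_s)$ and
$$H_s(y)=\int_0^\infty e^{-yr-sr^2/2}\,dr>\frac1{\Psi(s,y)},\qquad \Psi(s,y)=\frac{y+\sqrt{y^2+4s}}2.$$
The inequality is Birnbaum's (1942) bound on Mills' ratio, rescaled. Hence
$$\frac d{ds}\Psi(s,y_s)=\frac{1-\Psi(s,y_s)H_s(y_s)}{\sqrt{y_s^2+4s}}<0,$$
and so $y_0>\Psi(T,y)$. The imaginary part of (12) at $s=0$ gives $\mathsf E[y/(y^2+Z_T^2)]=1/y_0$. Since $|x|=\frac2\pi\int_0^\infty x^2(x^2+y^2)^{-1}dy$, we get
$$\mathsf E|Z_T|>\frac2\pi\int_0^\infty\Big(1-\frac y{\Psi(T,y)}\Big)dy=\frac2\pi\int_{\sqrt T}^\infty\frac T{\psi^2}\Big(1+\frac T{\psi^2}\Big)d\psi=\frac{8\sqrt T}{3\pi},$$
using the substitution $y=\psi-T/\psi$. Because $Z$ is a martingale, $\mathsf E[Z_T^+]=\mathsf E|Z_T|/2$, whereas $\mathsf E[S_T^+]=\sqrt{T/(2\pi)}$. The mesh prices converge to $\mathsf E[Z_T^+]$ by the moment bound in Lemma 1.

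(b) We use the following facts from Askey and Wimp (1984), collected in §3 of Belinschi et al. (2011). There are probability measures $\mu_j$, $j=0,1,2,\dots$, with finite moments of all orders and continuous positive densities, whose Cauchy transforms satisfy $K_j(\zeta)=1/(\zeta-(j+1)K_{j+1}(\zeta))$. The measure $\mu_0$ is standard normal, and $\mu_2$ has density (11). Condition (D) follows by scaling.

Integration by parts gives $K_0'=1-\zeta K_0=-K_0K_1$. Therefore
$$K_0''=-K_0-\zeta K_0'=K_0(\zeta K_1-1)=2K_0K_1K_2=-2K_2K_0'.$$
Let $\Gamma_s$ be the Cauchy transform of $N(0,s)$. By the heat equation and scaling, $\partial_s\Gamma_s=\frac12\Gamma_s''=-G_s\Gamma_s'$. Thus $\Gamma_s(\zeta_s)$ is constant along (10), and $\Gamma_t(\zeta)=1/\zeta_0$. By (12), this is the Cauchy transform of $Z_t$. □

## Appendix B. Convergence of the Weights

Along an approach to $(t,x)$, abbreviate $a=a(x)$, $a_m=a_m(u_m)$, and $p(z)=p_t(x+z)$. Put $y_i=z_i/\sqrt\Delta$ and define
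$$P_m=\frac1n\sum_i\delta_{z_i},\qquad M_m=\frac1{n\Delta^{d/2}}\sum_i\delta_{y_i},\qquad \pi_m=\frac1n\sum_i\omega_i\delta_{y_i}.$$
Constants may depend on the approach. The randomness of the nodes enters only through the next lemma.

**Lemma 3.** *Almost surely,* (4) *can be met at all states and dates for large $m$, and every approach has the following properties.*

(i) *$P_m\Rightarrow p(z)\,dz$, with bounded second moments.*

(ii) *$M_m\to p(0)\,dy$ vaguely.*

(iii) *For large $m$, every ball of radius $\sqrt\Delta$ centered in $\{|z|\le2\}$ has $P_m$-measure between $c\Delta^{d/2}$ and $C\Delta^{d/2}$.*

**Proof.** By (D), the probability that some date has no node within $\sqrt\Delta$ of the origin is at most $m\exp(-cn\Delta^{d/2})$. This is summable by (N). Putting all the weight on such a node satisfies (4).

Choose $\ell=\ell_m$ with $\Delta\le\ell=o(\sqrt\Delta)$ and $n\ell^d/\log m\to\infty$, and partition $\mathbb R^d$ into cubes of side $\ell$. Fix an integer $L$. Consider the dates $t_k\ge1/L$ and the cubes meeting $\{|v|\le L\}$. There are polynomially many such pairs. For each pair, the number of nodes in the cube is binomial with mean at least $c_Ln\ell^d$. By Chernoff's bound and the Borel–Cantelli lemma, the ratios of these counts to their means tend to one uniformly, almost surely, for every $L$. Since $\ell=o(\sqrt\Delta)$ and the densities are continuous and positive, this gives (ii), (iii), and the weak convergence in (i).

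Finally, Rosenthal's inequality with exponent 12 shows that $n^{-1}\sum_i|V_{ki}|^2$ exceeds its mean by more than one with probability $O(n^{-6})$, uniformly in $k$. Since $\sum_m mn_m^{-6}<\infty$, the second moments are almost surely bounded. □

From now on we fix such a realization and an approach. Suppose that $\phi\ge0$ satisfies $\phi(z)\le\kappa\phi(z')$ whenever $|z-z'|\le\sqrt\Delta$. Let $B$ be a Borel subset of the unit ball and $B^+$ its $\sqrt\Delta$-neighborhood. Property (iii) and Fubini's theorem give
$$\int_B\phi\,dP_m\le C\kappa\int_{B^+}\phi\,dz,\qquad \int_B\phi\,dz\le C\kappa\int_{B^+}\phi\,dP_m.\tag{15}$$
Set
$$D(z)=\Delta+|z|^2,\qquad I_m=\int D^{1-q}\,dP_m.$$
Apply (15) to $D^{1-q}$, and use $\int_{|z|>L}D^{1-q}dP_m\le CL^{-2q}$, which follows from (i). This yields three facts.

* **(F1)** If $q>1+d/2$, then $\lim_{L\to\infty}\limsup_m\int_{|y|>L}(1+|y|^2)^{1-q}\,dM_m=0$.
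* **(F2)** If $q=1+d/2$, then $c\log m\le I_m\le C\log m$.
* **(F3)** If $0<q<1+d/2$, then $c\le I_m\le C$. Moreover, if $|\phi_m|\le CD^{1-q}$ and $\phi_m$ converges locally uniformly on $\mathbb R^d\setminus\{0\}$ to a continuous $\phi$, then $\int\phi_m\,dP_m\to\int\phi\,p\,dz$.

For (F1), the integral is at most $C\int_{|y|>L-1}(1+|y|^2)^{1-q}dy+C\Delta^{q-1-d/2}$. For (F3), the region $|z|\le r$ contributes at most $Cr^{d+2-2q}$ in the limit, and (i) applies on compact annuli.

By a *quadratic* we mean a polynomial of degree at most two. Fix a norm on quadratics, and let $\Lambda_m(Q)$ be the expectation of $Q$ under $N(0,a_m)$. The constraints (2) say exactly that
$$\int Q\,d\pi_m=\Lambda_m(Q)\quad\text{for every quadratic }Q.\tag{16}$$

**Lemma 4.** *For large $m$, every quadratic that is nonnegative at all the $y_i$ satisfies $\|Q\|\le C\Lambda_m(Q)$, and $u_m$ is feasible.*

**Proof.** If the inequality fails, there is a subsequence of such quadratics with $\|Q_m\|=1$, $Q_m\to Q$, and $\limsup\Lambda_m(Q_m)\le0$. By Lemma 3(ii), every ball eventually contains one of the $y_i$. Hence $Q\ge0$ everywhere. As $Q\ne0$, its expectation under $N(0,a)$ is positive, a contradiction.

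It follows that $(0,a_m)$ is interior to the convex hull of the points $(y_i,y_iy_i^\top)$, in the space of vectors and symmetric matrices. Otherwise a separating or supporting hyperplane would give a nonzero $Q$, nonnegative at the $y_i$, with $\Lambda_m(Q)\le0$. An interior point of the convex hull of a finite set is a strictly positive convex combination of its points. □

**Lemma 5.** *Proposition* 1(i) *holds when $\gamma>d/(d+2)$.*

**Proof.** The functions $F(Q)$ in (3) form a class closed under positive multiples and linear changes of variable. We may therefore write $\pi_m=F(Q_m)M_m$ for a quadratic $Q_m$.

Start with $F(\lambda+y^\top a^{-1}y)$, taking $\lambda=1$ if $\gamma\le1$ and $\lambda=-1$ otherwise. This function has finite second moments because $\gamma>d/(d+2)$. After dilation and normalization, we obtain a quadratic $Q_*$ for which $p(0)F(Q_*)$ is a probability density with mean zero and covariance $a$. By Lemma 3(ii) and (F1),
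$$\sup_{\|U\|\le1}\Big|\int UF(Q_*)\,dM_m-\Lambda_m(U)\Big|\to0,\tag{17}$$
the supremum being over quadratics. When $\gamma\ge1$, we use (F1) with any $q>1+d/2$, since $F(Q_*)$ then decays faster than every power.

We claim that $Q_m\to Q_*$. Otherwise, along a subsequence, $\|Q_m-Q_*\|\ge\eta>0$ and $U_m=(Q_m-Q_*)/\|Q_m-Q_*\|$ converges to some $U\ne0$. By (16) and (17),
$$\int\big[F(Q_*)-F(Q_m)\big]U_m\,dM_m\to0.\tag{18}$$
The integrand is nonnegative because $F$ is nonincreasing. Also, $F$ is continuous and strictly decreasing on a neighborhood of $Q_*(0)$. Choose a small ball $B$ about the origin, and reduce $\eta$, so that $Q_*$ and all the $Q_*+\eta U_m$ map $B$ into a compact part of this neighborhood. At each point, $Q_*+\eta U_m$ lies between $Q_*$ and $Q_m$. The integral in (18) is therefore at least
$$\int_B\big[F(Q_*)-F(Q_*+\eta U_m)\big]U_m\,dM_m\ \to\ p(0)\int_B\big[F(Q_*)-F(Q_*+\eta U)\big]U\,dy>0.$$
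This contradiction proves the claim.

Thus $F(Q_m)\to F(Q_*)$ locally uniformly. For every $L$, the covariance constraint gives
$$\limsup_m\int_{|z|>\epsilon}|z|^2\,d\nu_m\le\operatorname{tr}a-p(0)\int_{|y|\le L}|y|^2F(Q_*)\,dy.$$
The right side tends to zero as $L\to\infty$. □

The next lemma replaces the comparison density when no such density exists.

**Lemma 6.** *Let $0<q\le1+d/2$. We can write $\nu_m=\beta_mR_m^{-q}P_m$, where $R_m$ is a quadratic that is positive at the nodes and*
$$R_m\le CD,\qquad c\le\beta_mI_m\le C.\tag{19}$$
*Every subsequence has a further subsequence along which*
$$\sup_z\frac{|R_m(z)-z^\top Az|}{D(z)}\to0\tag{20}$$
*for some nonzero positive semidefinite $A$. If $2q\ge d-1$, then $A$ is positive definite.*

**Proof.** By (3), $\omega_i$ is proportional to $Q_m(y_i)^{-q}$ for a quadratic $Q_m$ that is positive at the $y_i$. Normalize it so that $\Lambda_m(Q_m)=1$, and put $R_m(z)=\Delta Q_m(z/\sqrt\Delta)$. This defines $\beta_m$. By Lemma 4, the $Q_m$ are bounded in norm, so $R_m\le CD$. The constraints give
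$$\beta_m\int R_m^{1-q}\,dP_m=1,\qquad \beta_m\int DR_m^{-q}\,dP_m=1+\operatorname{tr}a_m.\tag{21}$$
The second identity implies $\beta_mI_m\le C$. If $q\le1$, the first implies $\beta_mI_m\ge c$. If $q>1$, apply Hölder's inequality to
$$R_m^{1-q}=(DR_m^{-q})^{1-1/q}\,(D^{1-q})^{1/q}.$$
With (21), this gives $1\le(1+\operatorname{tr}a_m)^{1-1/q}(\beta_mI_m)^{1/q}$. Thus (19) holds in both cases.

The measures $\pi_m$ have mean zero and bounded second moments. Pass to a subsequence along which $Q_m\to Q$ and $\pi_m\Rightarrow\pi$. Then $\pi$ has mean zero. The quadratic $Q$ is nonzero by the normalization, and it is nonnegative as in Lemma 4. For every $L$,
$$\int_{|y|\le L}Q_m^q\,d\pi_m=\Delta^{1+d/2-q}\beta_m\,M_m(|y|\le L)\to0,$$
by (19), (F2), and (F3). Hence $\pi$ is carried by $\{Q=0\}$. A nonnegative quadratic is convex, so Jensen's inequality gives $Q(0)=0$. The origin is then a minimizer of $Q$, and $Q(y)=y^\top Ay$ with $A$ nonzero and positive semidefinite. Rescaling gives (20).

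Now fix $\delta\in(0,1)$. For large $m$, (20) gives $R_m\le\Delta+z^\top Az+\delta|z|^2$. Set
$$\phi(z)=D(z)\,(\Delta+z^\top Az+\delta|z|^2)^{-q}.$$
Then $\int\phi\,dP_m\le CI_m$ by (19) and (21). The square root of $\Delta+z^\top Az+\delta|z|^2$ is at least $\sqrt\Delta$ and is Lipschitz uniformly in $\delta$. Hence (15) applies to $\phi$ with $\kappa$ independent of $\delta$. Restricting to $\sqrt{\Delta/\delta}\le|z|\le1$ and using polar coordinates, we get
$$\int_{\sqrt{\Delta/\delta}}^1r^{d+1-2q}\,dr\ \int_{|e|=1}(e^\top Ae+2\delta)^{-q}\,de\le CI_m.$$
By (F2) or (F3), the first factor is eventually at least $cI_m$, with $c$ independent of $\delta$. Letting $\delta\downarrow0$ shows that $(e^\top Ae)^{-q}$ is integrable over the unit sphere.

If $d\ge2$ and $Ae_0=0$ for a unit vector $e_0$, then $e^\top Ae\le C|e-e_0|^2$. Integrability then forces $2q<d-1$. If $d=1$, a nonzero $A$ is already positive. □

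**Proof of Proposition 1.** Lemma 4 gives feasibility, and Lemma 5 covers $\gamma>d/(d+2)$.

If $\gamma=d/(d+2)$, then $2q=d+2$. It suffices to work along a subsequence satisfying (20), where $A$ is positive definite. For large $m$ we have $R_m\ge c|z|^2$ on $\{|z|>\epsilon\}$. By (19) and (F2),
$$\int_{|z|>\epsilon}|z|^2\,d\nu_m\le C\beta_m\epsilon^{-d}\le\frac{C\epsilon^{-d}}{\log m}\to0.$$

If $\gamma<d/(d+2)$, then (19) and (F3) give $\nu_m\ge cD^{-q}P_m$. Part (ii) follows from Lemma 3(i) and the positivity of $p$. □

**Proof of Proposition 2.** By (19) and (F3), $\beta_m$ is bounded away from zero and infinity. Pass to a subsequence along which it converges and (20) holds, and absorb $\beta_m^{-1/q}$ into $R_m$. Then $\nu_m=R_m^{-q}P_m$, and (20) holds with a positive multiple of the former $A$, which we again call $A$.

Suppose first that $A$ is positive definite. Let $f$ be bounded and continuous, and fix $\delta>0$. Since $\nu_m$ has total mass $1/\Delta$, the region $|z|\le\delta\sqrt\Delta$ contributes at most $\delta^2\sup|f|$ to $\int f(z)zz^\top d\nu_m$. Outside this region, $R_m(z)/z^\top Az\to1$ uniformly by (20). Thus (F3) applies to the entries of $f(z)zz^\top R_m^{-q}\mathbf 1\{|z|>\delta\sqrt\Delta\}$. Letting $m\to\infty$ and then $\delta\downarrow0$ gives
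$$\int f(z)zz^\top\,d\nu_m\to\int f(z)\frac{zz^\top}{(z^\top Az)^q}\,p(z)\,dz.\tag{22}$$
Taking $f=1$ shows that $A$ solves (5). By Lemma 6, this proves existence when $2q\ge d-1$.

Now drop the assumption that $A$ is positive definite, and let $A_*$ be any positive definite solution of (5). We show that $A=A_*$. Put $R_*=\delta\Delta+z^\top A_*z$. The constraints and (20) give
$$\int R_m^{-q}(R_*-R_m)\,dP_m\to\delta+\operatorname{tr}\big((A_*-A)a\big),$$
while (F3) and (5) give
$$\int R_*^{-q}(R_*-R_m)\,dP_m\to\operatorname{tr}\big((A_*-A)a\big).$$
Subtracting,
$$\int(R_m^{-q}-R_*^{-q})(R_*-R_m)\,dP_m\to\delta.$$
The integrand is nonnegative. If $A\ne A_*$, then, because $A\neq0$, there is a closed ball on which $z^\top Az$ is positive and differs from $z^\top A_*z$. The contribution of this ball converges to a positive number that does not depend on $\delta$. For small $\delta$ this is a contradiction.

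Hence $A=A_*$, which also proves that (5) has at most one positive definite solution. When it has one, every subsequence has a further subsequence satisfying (22) with that solution, so (22) holds along the whole approach. □
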